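\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\cnav}{c_{\mathrm{nav}}}
\newcommand{\cest}{c_{\mathrm{est}}}
\newcommand{\cend}{c_{\mathrm{end}}}
\newcommand{\plug}{\phi_{\mathrm{plug}}}
\newcommand{\proj}{\phi_{\mathrm{proj}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{From Rates to Exact Constants: Optimal Coverage in MDPs}
\author{Claude}
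\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent exploring a Markov decision process (MDP) without rewards must divide a single trajectory among state--action pairs of unequal importance. Gu, Mitra, and Javidi measure the result by a family of concave objectives $U_\rho$ and bound the optimality gap after $n$ steps by $\tO(n^{-1/3})$. General methods for concave utilities give $\tO(n^{-1/2})$. We show that, for every finite $\rho$, a tracking algorithm has expected gap $O(1/n)$ in every communicating MDP, without knowing the transitions. For aperiodic MDPs we determine the optimal coefficient of $1/n$ exactly, both when the transitions are known and, in the local minimax sense, when they are not. The gap fluctuates on the scale $n^{-1/2}$ with a Gaussian limit whose tail no policy can improve. Finally, the algorithm satisfies a high-probability $\tO(n^{-1/2})$ bound on its relative loss of coverage, with constants independent of $\rho$. This bound includes the minimax objective $\rho=\infty$.
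\end{abstract}

\section{Introduction}
In model estimation and reward-free reinforcement learning, the value of a trajectory depends on how often it visits each state--action pair. Exploration can then be posed as the maximization of a concave function of the \emph{occupancy measure}~\cite{hazan,tl19,t20}. Gu, Mitra, and Javidi~\cite{gmj} introduced a weighted family $U_\rho$ of such functions, which runs from relative entropy at $\rho=1$ to worst-case coverage as $\rho\to\infty$. Their main theorem, modeled on~\cite{tl19}, bounds the gap of a Frank--Wolfe scheme by $\tO(n^{-1/3})$ with high probability. Its proof uses a known kernel, ergodic and reversible chains, and a prescribed occupancy floor $\underline\eta$, and its constants contain the factor $(\mu_{\max}/\underline\eta)^\rho$. Two sequels~\cite{kappa,bayes} allow the kernel and the weights to be unknown. They keep the rate $n^{-1/3}$ and approximate the minimax objective by a finite exponent.

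Faster rates are available for general concave utilities. Cheung~\cite{cheung} obtains $\tO(n^{-1/2})$ for smooth Lipschitz objectives in unknown communicating MDPs, and Agarwal, Bai, and Aggarwal~\cite{aba} obtain this rate for Lipschitz objectives in ergodic MDPs. The exponent $1/2$ is therefore not new by itself. Rates beyond $n^{-1/2}$ are known for bandits~\cite{bp}, where there are no dynamics to navigate. To our knowledge, the best achievable expected gap in an unknown MDP had not been determined, even in order of magnitude.

Our approach draws on response-adaptive clinical trials. There, Hu, Rosenberger, and Zhang~\cite{hrz} bound the variance of the allocation proportions by viewing them as an estimator of the target allocation, and Hu, Zhang, and He~\cite{hzh} give designs that attain the bound. We also use the idea of choosing the next policy to repair the accumulated allocation, which Mutn\'y, Janik, and Krause~\cite{mjk} apply to known episodic chains, and the combination of a plug-in target with forced exploration, as in~\cite{agp}.

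This paper makes the following contributions.
\begin{itemize}
\item For every finite $\rho$, we give an algorithm with expected gap $O(1/n)$ in every communicating MDP. It needs no knowledge of the kernel, the horizon, a mixing time, or an occupancy floor (Theorem~\ref{thm:exact}).
\item For aperiodic MDPs and a given horizon, we find the optimal coefficient of $1/n$. It is a sum of three explicit terms, one of which is the exact price of not knowing the kernel (Theorems~\ref{thm:exact} and~\ref{thm:lower}).
\item We find the limit law of the gap and prove that no policy has asymptotically smaller quantiles (Theorems~\ref{thm:exact} and~\ref{thm:lower}).
\item We prove a finite-time $\tO(n^{-1/2})$ bound with polynomial constants, uniformly over $\rho\in[1,\infty]$ (Theorem~\ref{thm:uniform}). The rate extends to the kernel-dependent minimax allocations of~\cite{kappa,bayes}, with no approximation factor (Corollary~\ref{cor:weights}).
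\end{itemize}

\section{Preliminaries}

\subsection{Controlled Markov Chain Model}
There are $S\ge2$ states and $A$ actions. We write $x=(s,a)$ for an element of $\cX=\cS\times\mathcal A$ and put $m=SA$. A kernel $Q$ is an $m\times S$ stochastic matrix. Its rows are written as column vectors $Q_x$, and $\|Q-Q'\|:=\max_x\|Q_x-Q'_x\|_1$. The true kernel is $P$, the initial state $s_1$ is fixed, and $x_t=(s_t,a_t)$. Inequalities between vectors are coordinatewise.

We assume that $P$ is \emph{communicating}. That is, its diameter $D$, the maximum over $s\ne s'$ of the least expected travel time from $s$ to $s'$, is finite. We call $P$ \emph{aperiodic} if uniformly random actions induce an aperiodic chain. The ergodicity assumption of~\cite{gmj} implies both properties.

We will use two standard facts. First, traveling from a minimizer of $f\in\mathbb R^{S}$ to a maximizer and applying optional stopping gives
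\begin{equation}\label{eq:span}
\max f-\min f\le D\max_{s,a}\,|\langle P_{s,a},f\rangle-f(s)|.
\end{equation}
Second, if $\|Q-P\|\le1/D$, then $Q$ has diameter at most $2D$. Indeed, let $f\in[0,D]^S$ be the least expected travel time to a given state under $P$. Then $|\langle Q_x-P_x,f\rangle|\le1/2$, so under $Q$ the same travel policy decreases $f$ by at least $1/2$ per step in expectation until it arrives.

\subsection{Policies}
Policies may be randomized and may depend on the whole history. For $v\in\mathbb R^{\cX}$, let $\bar v(s)=\sum_av_{s,a}$. A probability vector $w\in\Delta(\cX)$ defines the stationary policy $\pi_w(a\mid s)=w_{s,a}/\bar w(s)$, taken to be uniform where $\bar w(s)=0$.

\subsection{Stationary and Empirical Occupancy Measures}
The stationary occupancy measures of a kernel $Q$ form the nonempty polytope
\[
\cD(Q)=\{d\in\Delta(\cX):B_Qd=0\},\qquad B_Qv:=\bar v-Q^\top v .
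\]
Let $N_t(x)$ count the occurrences of $x$ among $x_1,\dots,x_t$, and put $\hd_t=N_t/t$. Let $\hP_t$ be the empirical kernel of the first $t$ transitions, with uniform rows at unvisited pairs. With $e_s$ the unit vector of state $s$, define the martingales
\[
M_{t,x}=\sum_{u\le t}\one\{x_u=x\}(e_{s_{u+1}}-P_x),\qquad M_t=\sum_xM_{t,x}.
\]
Counting departures and arrivals at each state shows that, under any policy,
\begin{equation}\label{eq:flow}
B_{\hP_t}N_t=e_{s_1}-e_{s_{t+1}},\qquad B_PN_t=M_t+e_{s_1}-e_{s_{t+1}}.
\end{equation}
Put $\Sigma_x=\diag(P_x)-P_xP_x^\top$. Orthogonality of martingale increments gives
\begin{equation}\label{eq:cov}
\E[M_{t,x}M_{t,y}^\top]=\one\{x=y\}\,\E[N_t(x)]\,\Sigma_x .
\end{equation}

\subsection{Exploration Objective}
Fix positive weights $\mu_x$, with minimum $\mu_{\min}$. The objectives of~\cite{gmj} are
\[
U_1(d)=\sum_x\mu_x\log d_x,\qquad U_\rho(d)=\frac1{1-\rho}\sum_x\mu_x^\rho d_x^{1-\rho}\quad(1<\rho<\infty).
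\]
Rescaling $\mu$ multiplies $U_\rho$ by a constant, so we take $\sum_x\mu_x=1$. Let $d^\star(Q)$ maximize $U_\rho$ over $\cD(Q)$, and put $d^\star=d^\star(P)$. The \emph{coverage gap} is
\[
\xi_n=U_\rho(d^\star)-U_\rho(\hd_n^{\,+}),\qquad \hd_n^{\,+}(x)=\max\{N_n(x),1\}/n .
\]
The truncation keeps $\E\xi_n$ finite and has no effect once every pair has been visited. The gap can be negative, because $\hd_n$ need not lie in $\cD(P)$. In $\E_Q\xi_n$, both the trajectory and the benchmark $d^\star(Q)$ refer to the kernel $Q$. The symbols $O$ and $\tO$ hide constants depending on $(P,\mu,\rho)$, and $\tO$ also hides logarithmic factors.

\section{A Common Scale for the Coverage Objectives}
The size of $U_\rho$ can grow exponentially with $\rho$. To state bounds that are uniform in $\rho$, we use
\[
G_1(d)=\prod_x\Big(\frac{d_x}{\mu_x}\Big)^{\mu_x},\qquad
G_\rho(d)=\big((1-\rho)U_\rho(d)\big)^{\frac1{1-\rho}},\qquad
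G_\infty(d)=\min_x\frac{d_x}{\mu_x}.
\]
Thus $-\log G_\rho(d)$ is the R\'enyi divergence of order $\rho$ of $\mu$ from $d$. For finite $\rho$, $G_\rho$ is an increasing function of $U_\rho$, while $1/G_\infty$ is the minimax criterion of~\cite{gmj}. Each $G_\rho$ is continuous, nondecreasing, and homogeneous of degree one on the nonnegative orthant, and $G_\rho(\mu)=1$. Let $G_\rho^\star=\max_{\cD(P)}G_\rho$.

The next lemma explains why no occupancy floor has to be imposed.

\begin{lemma}\label{lem:interior}
For every $\rho\in[1,\infty]$, every maximizer $d$ of $G_\rho$ over $\cD(P)$ satisfies $d\ge\mu/(D+1)$.
\end{lemma}
\begin{proof}
For $x=(s,a)$, consider the cycle that plays $a$ in $s$ and then returns to $s$ as fast as possible. Its mean length is at most $D+1$. Its normalized expected counts therefore form a vector $d^{(x)}\in\cD(P)$ with $d^{(x)}_x\ge1/(D+1)$. Since $\sum_x\mu_xd^{(x)}\ge\mu/(D+1)$, we have $G_\rho^\star\ge1/(D+1)$. This settles $\rho=\infty$.

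For finite $\rho$, it follows that $d$ is positive. First-order optimality then gives
\[
\frac{(\mu_x/d_x)^\rho}{D+1}\le\langle\nabla U_\rho(d),d^{(x)}\rangle\le\langle\nabla U_\rho(d),d\rangle=(G_\rho^\star)^{1-\rho}\le(D+1)^{\rho-1}.\qedhere
\]
\end{proof}

\section{Analysis: From Flow Conservation to the Coverage Gap}
In this section we identify the quantities that govern $\xi_n$. Until Section~\ref{sec:infty}, $\rho$ is finite, so $d^\star$ is unique by strict concavity.

\subsection{Sensitivity of the Optimal Occupancy}
Let $L_Q$ be the $S\times m$ matrix $B_Q+\one\one^\top$, and put $L=L_P$. Since $\one^\top B_Q=0$, we have $\cD(Q)=\{d\ge0:L_Qd=\one\}$. Let
\[
H=-\nabla^2U_\rho(d^\star)=\diag\big(\rho\mu_x^\rho(d_x^\star)^{-\rho-1}\big),\qquad\|v\|_H^2=v^\top Hv .
\]

\begin{lemma}\label{lem:sens}
The matrix $L$ has rank $S$, and there is a unique $h=h_P\in\mathbb R^S$ with $\nabla U_\rho(d^\star)=L^\top h$. The maps $Q\mapsto d^\star(Q)$ and $Q\mapsto h_Q$ are smooth near $P$. With
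\[
\Gamma=(LH^{-1}L^\top)^{-1},\qquad W=H^{-1}-H^{-1}L^\top\Gamma LH^{-1},
\]
the derivative of $d^\star(\cdot)$ at $P$ in the direction $\Xi\in\mathbb R^{m\times S}$ is
\[
J\Xi:=J_0\Xi+W\Xi h,\qquad\text{where}\quad J_0\Xi:=H^{-1}L^\top\Gamma\,\Xi^\top d^\star .
\]
\end{lemma}
\begin{proof}
Suppose $L^\top f=0$. Pairing with $d^\star$ gives $\one^\top f=0$, so $B_P^\top f=0$. By~\eqref{eq:span}, $f$ is constant, hence zero. This proves the rank claim.

Since $d^\star>0$, it solves the Lagrange equations $\nabla U_\rho(d)=L_Q^\top h$, $L_Qd=\one$ at $Q=P$. Their Jacobian in $(d,h)$ is invertible, because $H\succ0$ and $L$ has full row rank. The implicit function theorem gives a smooth solution with $d>0$ near $P$, and this solution is optimal by concavity. Differentiating yields $-H\dot d=L^\top\dot h-\Xi h$ and $L\dot d=\Xi^\top d^\star$. Eliminating $\dot h$ gives $\dot d=J\Xi$.
\end{proof}

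\subsection{Decomposition of the Gap}
Define the remainder $R_n=U_\rho(d^\star)+\langle\nabla U_\rho(d^\star),\hd_n-d^\star\rangle-U_\rho(\hd_n^{\,+})$. Under a kernel $Q$, it is defined with $d^\star(Q)$ in place of $d^\star$.

\begin{lemma}\label{lem:decomp}
Under every policy,
\begin{equation}\label{eq:decomp}
n\xi_n=-\langle h,M_n\rangle+h(s_{n+1})-h(s_1)+nR_n .
\end{equation}
For every $\varepsilon\in(0,1)$ there are $b>0$, $n_0$, and a neighborhood of $P$ such that, for all $Q$ in this neighborhood, all $n\ge n_0$, and every trajectory,
\begin{equation}\label{eq:quad}
R_n\ge\tfrac{1-\varepsilon}2\min\big\{\|\hd_n-d^\star(Q)\|_H^2,\,b^2\big\}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\langle\nabla U_\rho(d^\star),\hd_n-d^\star\rangle=\langle h,B_P\hd_n\rangle$, so~\eqref{eq:decomp} follows from~\eqref{eq:flow}.

Choose $b$ so that the closed $H$-ball of radius $3b$ about $d^\star$ consists of positive vectors and $-\nabla^2U_\rho\succeq(1-\varepsilon)H$ on it. Restrict $Q$ so that $d'=d^\star(Q)$ is within distance $b$ of $d^\star$. The function $d\mapsto U_\rho(d')+\langle\nabla U_\rho(d'),d-d'\rangle-U_\rho(d)$ is nondecreasing along rays from $d'$. By Taylor's theorem it is therefore at least $\frac{1-\varepsilon}2\min\{\|d-d'\|_H^2,4b^2\}$. This proves~\eqref{eq:quad} when all counts are positive. Otherwise $\hd_n^{\,+}$ has a coordinate equal to $1/n$, so for large $n$ it lies outside the ball. In that case $R_n\ge2(1-\varepsilon)b^2-O(1/n)$, which again gives~\eqref{eq:quad}.
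\end{proof}

The term $h(s_{n+1})$ can be reduced by a policy that knows when the run ends. Put $v_0=h$ and $v_{j+1}(s)=\min_a\langle P_{s,a},v_j\rangle$. Then $v_j(s)$ is the least possible expectation of $h$ after $j$ steps from $s$.

\begin{lemma}\label{lem:end}
The sequence $\min v_j$ is nondecreasing and $\max v_j$ is nonincreasing. If $P$ is aperiodic, they have a common limit $\underline h$.
\end{lemma}
\begin{proof}
Each entry of $v_{j+1}$ is an average of entries of $v_j$, which gives the monotonicity. If $P$ is aperiodic, there are $i$ and $\alpha>0$ such that all $i$-step transition probabilities under uniform actions are at least $\alpha$. Hence $\max v_{j+i}\le(1-\alpha)\max v_j+\alpha\min v_j$. Let $j\to\infty$.
\end{proof}

\subsection{The Constants}
With $\Sigma=\sum_xd_x^\star\Sigma_x$, define
\begin{equation}\label{eq:constants}
\sigma^2=h^\top\Sigma h,\qquad
\cnav=\tfrac12\tr(\Gamma\Sigma),\qquad
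\cest=\tfrac12\sum_xW_{xx}\frac{h^\top\Sigma_xh}{d_x^\star},\qquad
\cend=\underline h-h(s_1).
\end{equation}
The last three will be the cost of navigating through random transitions, the cost of estimating the kernel, and the effect of the endpoints of the trajectory.

Direct multiplication gives $LW=0$ and $WHW=W$. Consequently, if a random matrix $\Xi$ has rows satisfying $\E[\Xi_x\Xi_y^\top]=\one\{x=y\}\Sigma_x/d_x^\star$, then
\begin{equation}\label{eq:second}
\E\|J_0\Xi\|_H^2=2\cnav,\qquad\E\|J\Xi\|_H^2=2(\cnav+\cest).
\end{equation}

We have $\cnav>0$ unless $P$ is deterministic, and $\cend\ge0$ when $s_1$ minimizes $h$. Suppose that all entries of $P$ are positive and $\mu\notin\cD(P)$. Then $h$ is not constant, since a constant $h$ would force $d^\star=\mu$. Hence $\sigma>0$. If also $A\ge2$, then $W\succeq0$ has rank $m-S>0$, so $\cest>0$.

\subsection{Special case: $\rho=\infty$ (Worst-case coverage)}\label{sec:infty}
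A $1/n$ rate is impossible in general at the minimax endpoint. Take $S=2$, uniform weights, and $P_x=(\frac12,\frac12)$ for all $x$. Then $G_\infty^\star=1$, while
\[
G_\infty(\hd_n)\le1-|\bar N_n(1)-\bar N_n(2)|/n .
\]
Under every policy, the difference of the two counts evolves as a simple random walk. The loss is therefore $\Omega(n^{-1/2})$ with constant probability, and also in expectation.

\section{Optimization Algorithm}

\subsection{Target Occupancy Estimate}
The algorithm uses a \emph{target map} $\phi$, with $\phi(Q)\in\cD(Q)$ for every kernel $Q$, and evaluates it at the empirical kernel. We use
\[
\plug(Q)\in\arg\max_{d\in\cD(Q)}G_\rho(d)\quad\text{if $P$ is unknown},\qquad
\proj(Q)=\arg\min_{d\in\cD(Q)}\|d-d^\star\|_H\quad\text{if $P$ is known and $\rho<\infty$}.
\]
Each evaluation is a convex program.

\subsection{Algorithm Design}
As in~\cite{gmj}, episode lengths grow quadratically. Episode $k$ consists of the $k^2$ steps after time $t_k=(k-1)k(2k-1)/6$. The UCRL2 algorithm~\cite{ucrl} is used only to collect initial samples.

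\begin{algorithm}[h]
\caption{Deficit tracking}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} target map $\phi$
\For{$k=1,2,\dots$}
\If{$\min_xN_{t_k}(x)<k$} \Comment{exploratory episode}
\State For each $x$ in turn, run a fresh UCRL2 for $\lfloor k^2/m\rfloor$ steps, with reward $\one\{x_t=x\}$ and confidence parameter $e^{-k}$
\State Play a fixed action for the rest of the episode
\Else
\State $Q_k\gets\hP_{t_k}$, \quad $q_k\gets\phi(Q_k)$, \quad $w\gets(t_{k+1}q_k-N_{t_k})/k^2$
\If{$w\ge q_k/2$} $w_k\gets w$ \Comment{corrective episode}
\Else{} $w_k\gets q_k$
\EndIf
\State Follow $\pi_{w_k}$ for $k^2$ steps
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If $\rho<\infty$ and the horizon $n$ is given, we may add \emph{final steering}. Put $j=\lceil\log n\rceil$ and stop Algorithm~\ref{alg} after $n-j$ steps. Let $Q=\hP_{n-j}$, and follow the $j$-step policy that minimizes the expectation of $h_Q(s_{n+1})$ in the model $Q$. If $Q$ is not communicating, act arbitrarily.

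\begin{theorem}[Uniform finite-time bound]\label{thm:uniform}
There is an absolute constant $c$ with the following property. Let $\rho\in[1,\infty]$, $n\ge3$, $\delta\in(0,1)$, and $\ell=\log(n/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg} with $\plug$ satisfies
\[
G_\rho(\hd_n)\ge(1-\varepsilon_n)G_\rho^\star,\qquad
\varepsilon_n:=\Big(\frac D{\mu_{\min}}\Big)^{c}\Big(\sqrt{\frac\ell n}+\frac{\ell^3}n\Big).
\]
On the same event, if $\rho\varepsilon_n\le1/2$, then $\xi_n\le2(G_\rho^\star)^{1-\rho}\varepsilon_n$.
\end{theorem}

For $\rho>1$, the factor $(G_\rho^\star)^{1-\rho}=(\rho-1)|U_\rho(d^\star)|$ only restores the scale of $U_\rho$.

\begin{theorem}[Exact asymptotics]\label{thm:exact}
Let $1\le\rho<\infty$. Put $c^\star=\cnav+\cest$ if Algorithm~\ref{alg} uses $\plug$, and $c^\star=\cnav$ if it uses $\proj$.
\begin{enumerate}
\item[(a)] $n\,\E\xi_n=c^\star+\E h(s_{n+1})-h(s_1)+\tO(n^{-1/6})$. In particular, $|\E\xi_n|=O(1/n)$.
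\item[(b)] $\sqrt n\,\xi_n$ converges in distribution to $\mathcal N(0,\sigma^2)$.
\item[(c)] If $P$ is aperiodic and final steering is used, then $n\,\E\xi_n\to c^\star+\cend$. For $\plug$ we also have
\[
\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\|Q-P\|\le r}n\,\E_Q\xi_n=\cnav+\cest+\cend .
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Outline:}
By~\eqref{eq:flow}, the deficit $t_{k+1}q_k-N_{t_k}$ obeys flow conservation for $Q_k$ up to two units. A stationary policy can therefore collect it. Lemma~\ref{lem:interior} and a Poisson equation control the error in doing so, without any mixing assumption. Summing these errors as a single martingale gives Theorem~\ref{thm:uniform}.

For finite $\rho$, the counts are within $\tO(n^{1/2})$ of their target, while an episode has length of order $n^{2/3}$. All late episodes are thus corrective, and each one cancels the errors made before it. This gives
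\[
\hd_n=\phi(\hP_n)+\tO(n^{-2/3}).
\]
In~\eqref{eq:decomp}, the martingale has mean zero and produces the Gaussian limit. The mean of $R_n$ follows from a Taylor expansion and~\eqref{eq:second}. Complete proofs are in Appendices~\ref{app:uniform} and~\ref{app:exact}.

The same argument allows the weights to be learned.

\begin{corollary}\label{cor:weights}
Let the weights be a known function $\mu(Q)\in\Delta(\cX)$ of the kernel, with $\mu=\mu(P)>0$. Suppose that $\|\mu(Q)-\mu\|_\infty=O(\|Q-P\|)$ as $Q\to P$ through kernels whose support lies in that of $P$. Let $\phi(Q)$ maximize $\min_xd_x/\mu_x(Q)$ over $\cD(Q)$ whenever $\mu(Q)>0$. Then, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies $G_\infty(\hd_n)\ge G_\infty^\star-O(\sqrt{\ell/n}+\ell^3/n)$.
\end{corollary}

The allocation criteria of~\cite{kappa} and~\cite{bayes} correspond to $\mu_x\propto\big(\sum_{s'}\sqrt{P_x(s')(1-P_x(s'))}\big)^2$ and $\mu_x\propto1-\|P_x\|_2^2$. Both satisfy the hypothesis when no row of $P$ is a point mass, as those papers assume.

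\subsection{Matching Lower Bounds}
\begin{theorem}\label{thm:lower}
Let $1\le\rho<\infty$. For each $n$, take any policy, which may depend on $n$ and on $P$.
\begin{enumerate}
\item[(a)] If $\sigma>0$, then $\limsup_n\Pr(\sqrt n\,\xi_n\le\sigma z)\le\Phi(z)$ for every $z\in\mathbb R$, where $\Phi$ is the standard normal distribution function.
\item[(b)] If $P$ is aperiodic, then $\liminf_nn\,\E\xi_n\ge\cnav+\cend$.
\item[(c)] If $P$ is aperiodic and the same policy is run under every kernel $Q$, then for every $r\in(0,1/D]$,
\[
\liminf_{n\to\infty}\ \sup_{\|Q-P\|\le r}n\,\E_Q\xi_n\ge\cnav+\cest+\cend .
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Outline:}
A small gap forces $\hd_n$ to be close to $d^\star$, and this fixes the covariance of $M_n$. Part (a) is then a central limit theorem for the first term of~\eqref{eq:decomp}. For (b), identity~\eqref{eq:flow} forces $\hd_n-d^\star$ to absorb the imbalance $M_n/n$, and the cheapest way of doing so costs $\cnav/n$. For (c), we treat $\hd_n$ as an estimator of $d^\star(Q)$ and use the van Trees argument~\cite{gl}. The details are in Appendix~\ref{app:lower}.

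\subsection{Core Design Insight}
The Lagrange equation says that $\nabla U_\rho(d^\star)_{s,a}+\langle P_{s,a},h\rangle-h(s)$ is the same for every pair. In other words, every action is optimal for the linearized reward. Changing the policy, or following a slightly wrong one, therefore costs nothing to first order in expectation, apart from the endpoint term. The remaining loss is quadratic in the \emph{final} allocation error. Early mistakes can be repaired later instead of accumulating, which is why the expected gap has neither a $n^{-1/2}$ term nor a logarithmic factor.

\section{Conclusions}
For every finite $\rho$, tracking the visitation deficit achieves an expected coverage gap of $O(1/n)$ and the best possible Gaussian limit. In aperiodic MDPs with a given horizon, the optimal coefficient is $\cnav+\cend$ for a known kernel, and the local minimax coefficient for an unknown kernel exceeds it by exactly $\cest$. For worst-case coverage, the algorithm attains $\tO(n^{-1/2})$, and this exponent cannot be improved in general.

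We have not optimized the degree of the polynomial in Theorem~\ref{thm:uniform}, and the error term in Theorem~\ref{thm:exact} is not uniform in $\rho$. The exact behavior at $\rho=\infty$, or when $\rho$ grows with $n$, remains open.

\appendices
\section{Proof of Theorem~\ref{thm:uniform} and Corollary~\ref{cor:weights}}\label{app:uniform}

\subsection{Prerequisites}
Besides the Hoeffding, Azuma, and Doob inequalities, the appendices use two published results.

\emph{UCRL2}~\cite[Theorem~2]{ucrl}. Consider an MDP with diameter $D$, rewards in $[0,1]$, and optimal average reward $g^\star$. For any initial state and $T>1$, with probability at least $1-\delta'$, UCRL2 with confidence parameter $\delta'$ collects reward at least $Tg^\star-34DS\sqrt{AT\log(T/\delta')}$ in $T$ steps.

\emph{Martingale central limit theorem}~\cite[Corollary~3.1 and the remarks following it]{hh}. Suppose the entries in row $n$ of a martingale difference array are bounded by a constant that tends to zero, and the sum of their conditional variances tends in probability to a constant $\sigma^2$. Then the row sums converge in distribution to $\mathcal N(0,\sigma^2)$.

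The first lemma shows that a positive vector which nearly conserves flow is nearly realized by its policy.

\begin{lemma}[Approximate flows]\label{lem:poisson}
Let $Q$ have diameter at most $D'$. Let $w\in\Delta(\cX)$ satisfy $w\ge\gamma>0$ and $\|B_Qw\|_1\le\gamma/(2D'^2)$. Let $p\in\cD(Q)$ be the stationary occupancy of $\pi_w$. For each $y\in\cX$ there is $f:\cS\to[0,4D'^2/\gamma]$ with
\begin{equation}\label{eq:poisson}
\sum_a\pi_w(a\mid s)\big[\one\{(s,a)=y\}+\langle Q_{s,a},f\rangle\big]=p_y+f(s)\qquad\text{for all }s .
\end{equation}
Moreover, $\|p-w\|_\infty\le(4D'^2/\gamma)\|B_Qw\|_1$.
\end{lemma}
\begin{proof}
The policy has full support, so its chain is irreducible and the Poisson equation~\eqref{eq:poisson} has a solution. Normalize it by $\min f=0$, and let $F=\max f$. Jensen's inequality and~\eqref{eq:span} give the first inequality below. Expanding the square and using~\eqref{eq:poisson} give the equality:
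\begin{align*}
\frac{\gamma F^2}{D'^2}&\le\sum_{s,a,s'}w_{s,a}Q_{s,a}(s')\big(f(s')-f(s)\big)^2\\
&=-\langle f^2,B_Qw\rangle+2\sum_{s,a}w_{s,a}f(s)\big(\one\{(s,a)=y\}-p_y\big)\le\frac{\gamma F^2}{2D'^2}+2F .
\end{align*}
Hence $F\le4D'^2/\gamma$. Multiplying~\eqref{eq:poisson} by $\bar w(s)$ and summing gives $w_y-p_y=\langle f,B_Qw\rangle$, which proves the last claim.
\end{proof}

The second lemma contains the analysis of the algorithm. Distances to sets are in the sup norm.

\begin{lemma}[Tracking]\label{lem:track}
Let $0<\eta\le1/(mD)$, and let $\cC\subset\mathbb R^{\cX}$ be closed and convex. Suppose that
\begin{equation}\label{eq:hyp}
\phi(Q)\ge\eta\qquad\text{and}\qquad\dist(\phi(Q),\cC)\le\|Q-P\|/\eta
\end{equation}
for every kernel $Q$ with $\|Q-P\|\le\eta$ whose support lies in that of $P$. Let $n\ge3$, $\delta\in(0,1)$, and $\ell=\log(n/\delta)$, and define $K$ by $t_K<n\le t_{K+1}$. For an absolute constant $c$, the following hold with probability at least $1-\delta$.
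\begin{enumerate}
\item[(i)] $\dist(N_t,t\,\cC)\le\eta^{-c}(\sqrt{n\ell}+\ell^3)$ for all $t\le n$.
\item[(ii)] If $\cC$ is a single point and $n\ge\eta^{-c}\ell^5$, then $\hd_n$ is within $\eta^{-c}\sqrt\ell\,n^{-2/3}$ of a convex combination of $\phi(\hP_{t_{K-1}})$ and $\phi(\hP_{t_K})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X\lesssim Y$ if $X\le\eta^{-c'}Y$ for an absolute constant $c'$. Since $\eta\le1/2$, numerical constants, $m$, and $D$ are all $\lesssim1$. Let $k_0=\lceil\eta^{-c_0}\ell\rceil$ and $k_1=2k_0$, where $c_0$ is a sufficiently large absolute constant. The exponents implicit in Steps 1 and 2 do not depend on $c_0$. Note that $K^3/8\le n\le K^3$.

\emph{Step 1: the good event.} In a non-exploratory episode every pair has been visited, so the support of $Q_k$ lies in that of $P$. Call such an episode \emph{regular} if $k\ge k_0$ and $\epsilon_k:=\|Q_k-P\|\le\eta/(8D^2)$. Regularity is decided at the start of the episode.

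In a regular episode, $w_k$ is a probability vector with $w_k\ge\eta/2$. Since $B_{Q_k}q_k=0$, identity~\eqref{eq:flow} gives $\|B_{Q_k}w_k\|_1\le2/k^2$ for both choices of $w_k$. Therefore
\[
\|B_Pw_k\|_1\le\epsilon_k+2/k^2\le\eta/(4D^2).
\]
Apply Lemma~\ref{lem:poisson} to $P$ and $w_k$ with $\gamma=\eta/2$. We obtain functions $0\le f_{k,y}\lesssim1$ and an occupancy $p_k$ with $\|p_k-w_k\|_\infty\lesssim\epsilon_k+k^{-2}$. Let $Z_0=0$, and let $Z_t(y)$ have the increment
\[
\one\{x_t=y\}-p_k(y)+f_{k,y}(s_{t+1})-f_{k,y}(s_t)
\]
if step $t$ belongs to a regular episode $k$, and increment zero otherwise. By~\eqref{eq:poisson}, $Z$ is a martingale, and its increments are $\lesssim1$ in absolute value. Telescoping within a regular episode gives
\begin{equation}\label{eq:episode}
\big\|N_t-N_{t_k}-(t-t_k)w_k-(Z_t-Z_{t_k})\big\|_\infty\lesssim1+k^2\epsilon_k\qquad(t_k\le t\le t_{k+1}).
\end{equation}

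Each of the following events has probability at least $1-\delta/3$.
\begin{enumerate}
\item[(E1)] $\|\hP_{t,x}-P_x\|_1\lesssim\sqrt{\ell/N_t(x)}$ whenever $t\le n$ and $N_t(x)\ge1$.
\item[(E2)] $\|Z_t-Z_u\|_\infty\lesssim\sqrt{(t-u)\ell}$ for all $0\le u\le t\le n$.
\item[(E3)] Every exploratory episode $k\ge k_0$ visits every pair at least $\eta k^2/8$ times.
\end{enumerate}
For (E1), apply Hoeffding's inequality to the i.i.d.\ sequence of successors of $x$, with a union bound over pairs, successor states, and sample sizes up to $n$. For (E2), use Azuma's inequality and a union bound. For (E3), the cycles in the proof of Lemma~\ref{lem:interior} show that the reward $\one\{x_t=x\}$ has $g^\star\ge1/(2D)$. Conditionally on the past, with probability at least $1-e^{-k}$, the run of UCRL2 devoted to $x$ therefore visits it at least
\[
\frac{k^2}{4mD}-34DS\sqrt{3A}\,k^{3/2}\ge\frac{\eta k^2}8
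\]
times. Finally, $\sum_{k\ge k_0}me^{-k}\le\delta/3$. From now on we assume (E1)--(E3).

\emph{Step 2: all episodes $k_1\le k\le K$ are regular.} If an episode $k_0\le k\le K$ is not exploratory, then (E1) gives $\epsilon_k\lesssim\sqrt{\ell/k}$, so it is regular. If it also ends by time $n$, then by~\eqref{eq:episode} and (E2) its counts differ from $k^2w_k$ by $\lesssim k^2\sqrt{\ell/k}$. By the choice of $c_0$, this difference is at most $\eta k^2/4$. Together with (E3), this shows that every episode $k\ge k_0$ ending by time $n$ visits every pair at least $\eta k^2/8$ times.

Now let $k_1\le k\le K$. Summing over episodes $\lceil k/2\rceil,\dots,k-1$ gives $\min_xN_{t_k}(x)\ge\eta k^3/128\ge k$. Thus episode $k$ is not exploratory, and so it is regular. By (E1) and~\eqref{eq:hyp},
\begin{equation}\label{eq:eps}
\epsilon_k\lesssim\sqrt{\ell/k^3},\qquad\dist(q_k,\cC)\lesssim\sqrt{\ell/k^3}\qquad(k_1\le k\le K).
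\end{equation}

\emph{Step 3: proof of (i).} Since $\phi(P)\in\cC$, we have $\dist(N_t,t\,\cC)\le t\lesssim\ell^3$ for $t\le t_{k_1}$. For $t_{k_1}\le t\le n$, let $k(u)$ denote the episode containing step $u$, and define
\[
Y_t=N_t-N_{t_{k_1}}-\sum_{t_{k_1}<u\le t}w_{k(u)} .
\]
By~\eqref{eq:episode}, \eqref{eq:eps}, and (E2),
\[
\|Y_t\|_\infty\lesssim\|Z_t-Z_{t_{k_1}}\|_\infty+\sum_{k\le K}\sqrt{k\ell}\lesssim\sqrt{n\ell}.
\]
Convexity of $\cC$ gives $\dist(v+v',(t+t')\cC)\le\dist(v,t\,\cC)+\dist(v',t'\cC)$ for $t,t'\ge0$, which we use repeatedly.

Fix $k_1\le k\le K$. Let $j\in[k_1,k]$ be the least index such that none of the episodes $j,\dots,k-1$ is corrective. Either $j=k_1$, or episode $j-1$ is corrective and $N_{t_j}=t_jq_{j-1}+Y_{t_j}-Y_{t_{j-1}}$. In both cases $\dist(N_{t_j},t_j\cC)\lesssim\sqrt{n\ell}+\ell^3$, by~\eqref{eq:eps}. The same bound holds at time $t_k$, because
\[
N_{t_k}=N_{t_j}+\sum_{i=j}^{k-1}i^2q_i+Y_{t_k}-Y_{t_j}\qquad\text{and}\qquad\sum_{i=k_1}^Ki^2\dist(q_i,\cC)\lesssim\sqrt{n\ell}.
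\]
Finally, for $t=t_k+\theta k^2\le n$ with $\theta\in[0,1]$,
\begin{equation}\label{eq:interp}
N_t-(Y_t-Y_{t_k})=
\begin{cases}
(1-\theta)N_{t_k}+\theta\,t_{k+1}q_k&\text{if episode $k$ is corrective},\\
N_{t_k}+\theta k^2q_k&\text{otherwise}.
\end{cases}
\end{equation}
With~\eqref{eq:eps}, this proves (i).

\emph{Step 4: proof of (ii).} If $c$ is large enough, then $K-1\ge k_1$. For $k\in\{K-1,K\}$, the candidate in Algorithm~\ref{alg} is $w=q_k+(t_kq_k-N_{t_k})/k^2$. Since $\cC$ is a point, Step 3 and~\eqref{eq:eps} give $\|w-q_k\|_\infty\lesssim(\sqrt{n\ell}+\ell^3)n^{-2/3}$. For $n\ge\eta^{-c}\ell^5$ with $c$ large, this yields $\|w-q_k\|_\infty\le\eta/2$. Hence both episodes are corrective.

Within each of them, $Y$ changes by $\lesssim K\sqrt\ell$, by~\eqref{eq:episode}, \eqref{eq:eps}, and (E2). Applying~\eqref{eq:interp} twice, with $\theta=(n-t_K)/K^2$, gives
\[
\big\|N_n-(1-\theta)t_Kq_{K-1}-\theta\,t_{K+1}q_K\big\|_\infty\lesssim K\sqrt\ell .
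\]
The two coefficients sum to $n$. Dividing by $n$ proves (ii).
\end{proof}

\subsection{Core of Proof}
\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Put
\[
\gamma=\frac{\mu_{\min}}{2D+1},\qquad\Lambda=\frac{16D^2}{\gamma^2},\qquad\eta=\frac1{2\Lambda},\qquad
\cC=\{v:v\ge\gamma,\ G_\rho(v)\ge G_\rho^\star\}.
\]
The set $\cC$ is closed, and it is convex because $U_\rho$ and $G_\infty$ are concave. Also $\eta\le1/(mD)$, because $\mu_{\min}\le1/m$.

We check~\eqref{eq:hyp}. Let $\epsilon=\|Q-P\|\le\eta$. Then $Q$ has diameter at most $2D$, so Lemma~\ref{lem:interior} applied to $Q$ gives $\plug(Q)\ge\gamma\ge\eta$. Let $w$ maximize $G_\rho$ over $\cD(P)$. Then $w\ge\gamma$ and $\|B_Qw\|_1\le\epsilon\le\gamma/(8D^2)$. Lemma~\ref{lem:poisson} with $D'=2D$ yields $p\in\cD(Q)$ with $p\ge(1-\Lambda\epsilon)w$. Consequently,
\begin{equation}\label{eq:value}
G_\rho(\plug(Q))\ge G_\rho(p)\ge(1-\Lambda\epsilon)G_\rho^\star .
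\end{equation}
Thus $\plug(Q)/(1-\Lambda\epsilon)\in\cC$, and $\dist(\plug(Q),\cC)\le2\Lambda\epsilon=\epsilon/\eta$.

By Lemma~\ref{lem:track}(i), with probability at least $1-\delta$ some $v\in\cC$ satisfies
\[
\|\hd_n-v\|_\infty\le u:=\eta^{-c}\big(\sqrt{\ell/n}+\ell^3/n\big).
\]
Then $\hd_n\ge(1-u/\gamma)v$, so $G_\rho(\hd_n)\ge(1-u/\gamma)G_\rho^\star$. Both $1/\eta$ and $1/\gamma$ are bounded by absolute powers of $D/\mu_{\min}\ge2$. This proves the first claim.

If $\rho\varepsilon_n\le1/2$, then $G_\rho(\hd_n)>0$, so $\hd_n^{\,+}=\hd_n$. Expressing $U_\rho$ through $G_\rho$ gives
\[
\xi_n\le(G_\rho^\star)^{1-\rho}\int_0^{\varepsilon_n}(1-z)^{-\rho}\,dz\le(G_\rho^\star)^{1-\rho}\frac{\varepsilon_n}{1-\rho\varepsilon_n}\le2(G_\rho^\star)^{1-\rho}\varepsilon_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
Let the support of $Q$ lie in that of $P$, and let $\epsilon=\|Q-P\|$ be small. Then $\mu_x(Q)=(1+O(\epsilon))\mu_x$ for all $x$. Lemma~\ref{lem:interior} gives $\phi(Q)\ge\gamma/2$. With $p$ as in~\eqref{eq:value},
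\[
G_\infty(\phi(Q))\ge(1-O(\epsilon))G_\infty(p)\ge(1-O(\epsilon))G_\infty^\star .
\]
Thus~\eqref{eq:hyp} holds for some $\eta>0$, with $\gamma/2$ in place of $\gamma$ in the definition of $\cC$. Conclude as above.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
For $Q$ near $P$, the $H$-projection of $d^\star$ onto $\{d:L_Qd=\one\}$ is positive. Hence
\[
\proj(Q)=d^\star+H^{-1}L_Q^\top(L_QH^{-1}L_Q^\top)^{-1}(Q-P)^\top d^\star .
\]
By this formula and Lemma~\ref{lem:sens}, each of the two target maps is smooth near $P$ and has $\phi(P)=d^\star$. Its derivative $J_\phi$ is $J$ for $\plug$ and $J_0$ for $\proj$. In particular,~\eqref{eq:hyp} holds with $\cC=\{d^\star\}$ and some $\eta>0$.

Take $n$ large and $\delta=n^{-\rho-2}$. Let $\mathcal G$ be the event that the conclusions of Lemma~\ref{lem:track} hold and that $\|M_{t,x}-M_{u,x}\|_\infty=O(\sqrt{(t-u)\log n})$ for all $x$ and $0\le u\le t\le n$. By Azuma's inequality, $\Pr(\mathcal G)\ge1-2\delta$ for a suitable implied constant.

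Let $\Xi_n$ be the matrix with rows $M_{n,x}/(nd_x^\star)$. On $\mathcal G$ we have $\Xi_n=\tO(n^{-1/2})$. For $t_{K-1}\le t\le n$ we have $n-t=O(n^{2/3})$, so on $\mathcal G$
\[
N_t(x)=nd_x^\star+\tO(n^{2/3}),\qquad M_{t,x}=M_{n,x}+\tO(n^{1/3}).
\]
Since $\hP_{t,x}-P_x=M_{t,x}/N_t(x)$, it follows that $\hP_t-P=\Xi_n+\tO(n^{-2/3})$ for these $t$. Lemma~\ref{lem:track}(ii) and Taylor's theorem now give, on $\mathcal G$,
\begin{equation}\label{eq:linear}
\hd_n-d^\star=J_\phi\Xi_n+\tO(n^{-2/3}),\qquad R_n=\tfrac12\|J_\phi\Xi_n\|_H^2+\tO(n^{-7/6}).
\end{equation}

\emph{Part (a).} On every trajectory, $|R_n|=O(n^\rho)$ and $\Xi_n=O(1)$. The complement of $\mathcal G$ therefore contributes $O(n^{-2})$ to the expectations of $R_n$ and $\|J_\phi\Xi_n\|_H^2$. Also $\E N_n=nd^\star+\tO(\sqrt n)$. By~\eqref{eq:cov}, the rows of $\sqrt n\,\Xi_n$ have the second moments required in~\eqref{eq:second}, up to an error $\tO(n^{-1/2})$. Hence
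\begin{equation}\label{eq:ER}
n\,\E R_n=c^\star+\tO(n^{-1/6}).
\end{equation}
Taking expectations in~\eqref{eq:decomp} proves (a).

\emph{Part (b).} The martingale $\langle h,M_n\rangle$ has bounded increments. Its predictable variation, divided by $n$, is $\sum_x\hd_n(x)h^\top\Sigma_xh$, which tends to $\sigma^2$ in probability. By~\eqref{eq:linear}, $\sqrt nR_n\to0$ in probability. The claim follows from~\eqref{eq:decomp} and the martingale central limit theorem.

\emph{Part (c).} Couple the steered and unsteered runs so that they share their first $n-j$ steps. Their final counts differ by at most $j=O(\log n)$. Thus~\eqref{eq:linear} holds for the steered run, with $\mathcal G$ and $\Xi_n$ taken from the unsteered one. So does~\eqref{eq:ER}.

With probability $1-o(1)$, the model $Q=\hP_{n-j}$ satisfies $\|Q-P\|\le n^{-1/3}$. Condition on a history of $n-j$ steps with this property. Then $h_Q-h=O(n^{-1/3})$. For any policy, the laws of the last $j$ steps under $Q$ and $P$ differ by at most $jn^{-1/3}$ in total variation. The conditional mean of $h(s_{n+1})$ is therefore $v_j(s_{n-j+1})+o(1)$, which tends to $\underline h$ by Lemma~\ref{lem:end}. This proves $n\,\E\xi_n\to c^\star+\cend$.

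For the last assertion, note that on a small closed neighborhood of $P$ the diameter is bounded, $\plug$ is bounded below, and $\plug$ and $Q\mapsto h_Q$ have bounded first and second derivatives. One value of $\eta$ therefore works for all true kernels $Q$ in a smaller neighborhood, and all the error terms above are uniform there. For each fixed $i$, the monotonicity in Lemma~\ref{lem:end} gives, uniformly in $Q$,
\[
n\,\E_Q\xi_n\le\cnav(Q)+\cest(Q)+\max v_i^Q-h_Q(s_1)+o(1).
\]
Here the constants and $v_i^Q$ are computed for $Q$, and they are continuous in $Q$. Letting $n\to\infty$, then $r\downarrow0$, then $i\to\infty$ gives the upper bound. The reverse inequality follows by taking $Q=P$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Throughout, $\varepsilon\in(0,1)$ is arbitrary, $b$ is given by Lemma~\ref{lem:decomp}, and $n$ is large enough for~\eqref{eq:quad} to hold. In particular, $R_n\ge0$ for kernels near $P$.

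\subsection{Part (a)}
Let $X_t=-\langle h,M_t\rangle$ for $t\le n$, and continue $X$ after time $n$ with independent fair $\pm1$ increments. Let $V_t$ be its predictable variation, so that $V_n=\sum_xN_n(x)h^\top\Sigma_xh$. Let $T$ be the first time with $V_T\ge n\sigma^2$. The increments are bounded, so $V_T=n\sigma^2+O(1)$. By the martingale central limit theorem, $X_T/\sqrt n$ converges in distribution to $\mathcal N(0,\sigma^2)$.

Let $\mathcal E_n=\{\sqrt n\,\xi_n\le\sigma z\}$. On this event,~\eqref{eq:decomp} gives
\begin{equation}\label{eq:event}
X_n+nR_n\le\sigma z\sqrt n+O(1).
\end{equation}
Fix $0<\theta<\sigma^2/2$. Since $X_n/n\to0$ in probability,~\eqref{eq:event} and~\eqref{eq:quad} imply
\[
\Pr\big(\mathcal E_n\cap\{|V_n-n\sigma^2|>\theta n\}\big)\to0 .
\]
Let $T_\pm$ be the first times at which $V$ reaches $n(\sigma^2\pm2\theta)$. These are bounded stopping times. If $|V_n-n\sigma^2|\le\theta n$, then both $n$ and $T$ lie in $[T_-,T_+]$. By Doob's inequality,
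\[
\E\max_{T_-\le t\le T_+}(X_t-X_{T_-})^2\le16\theta n+O(1).
\]
Hence $\Pr(\mathcal E_n\cap\{|X_n-X_T|>\alpha\sqrt n\})\le64\theta/\alpha^2+o(1)$ for every $\alpha>0$. Using~\eqref{eq:event} and $R_n\ge0$, we obtain
\[
\limsup_n\Pr(\mathcal E_n)\le\Phi(z+\alpha/\sigma)+64\theta/\alpha^2 .
\]
Let $\theta\downarrow0$ and then $\alpha\downarrow0$. \qed

\subsection{Part (b)}
By Lemma~\ref{lem:end}, $\E h(s_{n+1})\ge v_n(s_1)\to\underline h$. In view of~\eqref{eq:decomp}, it suffices to prove $\liminf_nn\,\E R_n\ge\cnav$. Pass to a subsequence attaining this lower limit, which we may assume is finite. By~\eqref{eq:quad}, $\hd_n\to d^\star$ in probability, and so $\E\hd_n\to d^\star$.

By~\eqref{eq:flow},
\[
y_n:=L(\hd_n-d^\star)=(M_n+e_{s_1}-e_{s_{n+1}})/n .
\]
Since $H-L^\top\Gamma L=HWH\succeq0$, we have $\|\hd_n-d^\star\|_H^2\ge y_n^\top\Gamma y_n$. The right side is bounded, and by Azuma's inequality it exceeds $b^2$ with exponentially small probability. Therefore~\eqref{eq:quad} and~\eqref{eq:cov} give
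\[
n\,\E R_n\ge\frac{1-\varepsilon}2\sum_x\E[\hd_n(x)]\tr(\Gamma\Sigma_x)-o(1)\longrightarrow(1-\varepsilon)\cnav .
\]
Let $\varepsilon\downarrow0$. \qed

\subsection{Part (c)}
Put $\bar c=\cnav+\cest$. It suffices to prove, for every $r\in(0,1/D]$, that
\begin{equation}\label{eq:goal}
\liminf_n\sup_{\|Q-P\|\le r}n\,\E_QR_n\ge\bar c .
\end{equation}
Indeed, for $n\ge i$, identity~\eqref{eq:decomp} and Lemma~\ref{lem:end} give $n\,\E_Q\xi_n\ge n\,\E_QR_n+\min v_i^Q-h_Q(s_1)$. The last two terms are continuous in $Q$. Applying~\eqref{eq:goal} on smaller and smaller balls, and then letting $i\to\infty$, proves the theorem.

To prove~\eqref{eq:goal}, we may assume $\bar c>0$. We may also pass to a subsequence that attains the lower limit and assume this limit is finite.

\emph{A parametric family.} Consider the $m\times S$ matrices whose rows sum to zero and whose support lies in that of $P$. Give this space the inner product
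\[
\langle\Xi,\Xi'\rangle_P=\sum_xd_x^\star\sum_{s':P_x(s')>0}\frac{\Xi_x(s')\Xi'_x(s')}{P_x(s')},
\]
and choose an orthonormal basis $\Xi^1,\dots,\Xi^I$. The functional $\Xi\mapsto\langle\Xi_x,f\rangle$ is represented by the matrix whose row $x$ has entries $P_x(s')(f(s')-\langle P_x,f\rangle)/d_x^\star$ and whose other rows vanish. Parseval's identity thus gives $\sum_i\Xi_x^i(\Xi_y^i)^\top=\one\{x=y\}\Sigma_x/d_x^\star$. Applying~\eqref{eq:second} to $\sum_i\pm\Xi^i$, with independent fair signs, yields
\begin{equation}\label{eq:parseval}
\sum_i\|J\Xi^i\|_H^2=2\bar c .
\end{equation}

Let $Q_\theta=P+\sum_i\theta_i\Xi^i$ and $d_\theta=d^\star(Q_\theta)$ for $\theta\in[-u,u]^I$. Take $u$ so small that each $Q_\theta$ is a kernel with the same support as $P$, lies within distance $r$ of $P$ and in the neighborhood of Lemma~\ref{lem:decomp}, and satisfies $\|d_\theta-d^\star\|_H\le b/2$. Along our subsequence,~\eqref{eq:quad} implies that $\E_{Q_\theta}\hd_n-d_\theta\to0$ uniformly in $\theta$.

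Let $\widetilde d$ be the $H$-projection of $\hd_n$ onto the $H$-ball of radius $b/2$ about $d^\star$. This ball contains $d_\theta$, so $\|\widetilde d-d_\theta\|_H\le\min\{\|\hd_n-d_\theta\|_H,b\}$. Hence, under $Q_\theta$,
\begin{equation}\label{eq:proj}
R_n\ge\tfrac{1-\varepsilon}2\|\widetilde d-d_\theta\|_H^2 .
\end{equation}

\emph{The van Trees argument.} Draw $\theta$ from the density $\omega(\theta)=\prod_iu^{-1}\cos^2(\pi\theta_i/2u)$, and run the policy under $Q_\theta$. From here on, $\E$ refers to the joint law. The policy does not depend on $\theta$, so the derivative in $\theta_i$ of the joint log-density is
\[
\psi_i=\partial_i\log\omega(\theta)+\sum_{t=1}^n\frac{\Xi^i_{x_t}(s_{t+1})}{Q_{\theta,x_t}(s_{t+1})}.
\]
Given $\theta$, the sum is a martingale. The prior has finite Fisher information, which does not depend on $n$. Therefore, as $n\to\infty$ with $u$ fixed,
\[
\frac{\E[\psi_i\psi_j]}n=\E\sum_x\hd_n(x)\sum_{s':P_x(s')>0}\frac{\Xi_x^i(s')\Xi_x^j(s')}{Q_{\theta,x}(s')}+o(1)=\one\{i=j\}+O(u)+o(1).
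\]
There are finitely many trajectories, $\widetilde d$ is a function of the trajectory alone, and $\omega$ vanishes on the boundary of the cube. Integration by parts in $\theta_i$ gives
\[
\E[\psi_i(\widetilde d-d_\theta)]=\E[\partial_id_\theta]=J\Xi^i+O(u).
\]
Put $\Psi=\sum_i\psi_iJ\Xi^i$. By~\eqref{eq:parseval},
\[
\E[(\widetilde d-d_\theta)^\top H\Psi]=2\bar c+O(u),\qquad\E\|\Psi\|_H^2=n\big(2\bar c+O(u)+o(1)\big).
\]
The Cauchy--Schwarz inequality now yields $\liminf_nn\,\E\|\widetilde d-d_\theta\|_H^2\ge2\bar c-O(u)$. A supremum over $Q$ is at least the average over $\theta$. By~\eqref{eq:proj}, the left side of~\eqref{eq:goal} is therefore at least $(1-\varepsilon)(\bar c-O(u))$. Let $u\downarrow0$ and then $\varepsilon\downarrow0$. \qed

\end{document}
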